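# The Exact Asymptotic Regret of Thompson Sampling in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading term of the regret of Thompson sampling with dynamic episodes (TSDE), the algorithm of Ouyang, Gagrani and Jain for Linear Quadratic (LQ) control. They proved a Bayesian bound $\tilde O(\sqrt T)$, assuming that every sampled controller stabilizes the plant. We assume instead that the truncated Gaussian prior is supported on a convex body of stabilizable systems, and we leave the algorithm unchanged. At every interior system $\theta$, the expected regret equals $(c_\star(\theta)+o(1))\sqrt T$. The constant is a moment of the invariant law of an explicit diffusion. It lies between $m\sqrt{6\kappa}$ and $m\sqrt{8\kappa}$, where $m$ is the number of inputs and $\kappa$ is computed from the Riccati solution. The lower value is asymptotically exact when the effective state dimension is large compared with $m$. The Bayesian regret satisfies the same formula with $c_\star$ averaged over the prior.

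## I. Introduction

A controller that does not know its plant must learn while it regulates. For linear systems with quadratic cost, the resulting regret over $T$ steps is known to be of order $\sqrt T$. The order alone does not tell us what a given algorithm costs on a given plant. In this paper we answer that question for Thompson sampling (TS).

Certainty equivalent control may converge to a wrong model [2]. Biasing the estimate toward low cost repairs this asymptotically [3], and optimism gives regret $\tilde O(\sqrt T)$ [4], where $\tilde O$ hides logarithms. Injected input noise achieves the same order [5]. With $n$ states and $m$ inputs, the optimal order is $m\sqrt{nT}$ up to logarithms [6], [7].

Ouyang, Gagrani and Jain [1] introduced TSDE and bounded its Bayesian regret by $\tilde O(\sqrt T)$ when every sampled gain makes the true closed loop contract. Gagrani et al. [8] weakened contraction to stability by imposing a minimum episode length, and suggested that the assumption could be relaxed further. Kim et al. [9] obtained Bayesian regret $O(\sqrt T)$ for a variant with injected noise. For a fixed system, high-probability bounds $\tilde O(\sqrt T)$ are known for TS with inflated covariance, in the scalar case [10] and, after an excitation phase, in general [11]. Almost sure rates starting from a stabilizing gain are given in [12].

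None of these results identifies the leading constant. Wang and Janson [13] found exact asymptotics for certainty equivalence with injected noise, in a regime where the regret exceeds $\sqrt T$ by at least a logarithmic factor. Gradina [14] found a sharp constant in a scalar model without state dynamics. For TS, the information comes from both the random sampling and the drift of the estimate. These have the same order, and the normalized information matrix has to be followed as a stochastic process.

In this paper, we show that the expected regret of TSDE divided by $\sqrt T$ converges at each fixed interior system, and we identify the limit. Explicit upper and lower bounds on it differ by a factor of at most $\sqrt{4/3}$. We need no stabilizing gain, injected noise, covariance inflation or minimum episode length. We do need the parameter set to be convex (see Remark 1).

The proof replaces optimism by a Remez-type inequality. Such inequalities on convex bodies are due to [16], [17], and our derivation uses the ascending-chain argument of [18]. Counting highly informative steps to bound the state is an idea from [4]. The use of planned episode lengths is from [1], and the benefit of frequent resampling at a fixed system was shown in [10]. Diffusion limits of TS have been studied for multi-armed bandits [15].

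## II. Problem Formulation

### A. Preliminaries: LQ Control of a Known System

The state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and cost $c_t$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$
The $w_t$ are independent $N(0,I)$ vectors and $Q,R\succ0$. Put $d=n+m$, $\theta^\top=[A,B]$ and $z_t=[x_t^\top,u_t^\top]^\top$. We write $\|\cdot\|$ for Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the Frobenius product, and $\|X\|_V=\|V^{1/2}X\|_F$.

For a stabilizable pair, let $S$ be the positive definite solution of the Riccati equation:
$$S=Q+G^\top RG+L^\top SL,\quad H=R+B^\top SB,\quad G=-H^{-1}B^\top SA,\quad L=A+BG .$$
The optimal gain is $G$ and the optimal average cost is $J=\operatorname{tr}S$. Set $\bar G=[I,G^\top]^\top$. For another parameter $\phi^\top=[A_\phi,B_\phi]$ we write $S(\phi)$, $G(\phi)$ and so on. These maps are smooth on the open set of stabilizable pairs. On a compact subset, $\|L(\phi)^j\|\le C\rho^j$ with $\rho<1$. For all $x,u$,
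$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_S^2=\|x\|_S^2+\|u-Gx\|_H^2. \tag{1}$$

Differentiate the Riccati equation and $RG+B^\top SL=0$ in a direction $\psi$. With $E=\psi^\top\bar G$, this gives
$$\partial S-L^\top(\partial S)L=E^\top SL+L^\top SE,\qquad H\,\partial G=-B_\psi^\top SL-B^\top\big((\partial S)L+SE\big). \tag{2}$$

Let $\Gamma=L\Gamma L^\top+I$ be the stationary state covariance, and define
$$M=SL\Gamma^{1/2},\qquad \kappa=\|M\|_F^2=\operatorname{tr}\big(S(\Gamma-I)S\big).$$
Since $A=(I+BR^{-1}B^\top S)L$, we have $\kappa\ge\|A\|^2/C$ on compact sets of stabilizable pairs, and $\kappa=0$ exactly when $A=0$.

### B. Learning with an Unknown Parameter

The regret at a fixed system is $\mathcal R(T,\theta)=\mathbb E\sum_{t\le T}(c_t-J)$. The expectation is over the noise and the randomization of the controller. Its average over $\theta$ under a prior is the Bayesian regret of [1]. Summing (1) gives
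$$\mathcal R(T,\theta)=\mathbb E\sum_{t\le T}\|u_t-Gx_t\|_H^2-\mathbb E\|x_{T+1}\|_S^2. \tag{3}$$

## III. The Thompson Sampling Policy

The inputs of TSDE are a set $\Omega\subset\mathbb R^{d\times n}$, a matrix $\hat\theta_1$ and a covariance $\Sigma_1\succ0$.

**Assumption 1.** The set $\Omega$ is compact and convex with nonempty interior, and each of its elements is stabilizable.

**Remark 1.** No common stabilizing gain need exist. The scalar family $(A,B)\in[-2,2]\times[1,2]$ is an example. The proof in [1] uses $\|A_\theta+B_\theta G(\phi)\|\le\rho<1$ for all $\theta,\phi$ in the support of the prior; see [8]. For fixed $\phi$ this inequality is convex in $\theta$, so the convex hull of such a support satisfies Assumption 1. Our results therefore cover those priors when TSDE is given the hull as its input. We make no claim for a nonconvex input set.

Define
$$V_t=\Sigma_1^{-1}+\sum_{s<t}z_sz_s^\top,\qquad \hat\theta_t=V_t^{-1}\Big(V_1\hat\theta_1+\sum_{s<t}z_sx_{s+1}^\top\Big).$$
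Let $\bar\mu_t$ be the Gaussian law with density proportional to $\exp(-\frac12\|\phi-\hat\theta_t\|_{V_t}^2)$. The posterior $\mu_t$ is $\bar\mu_t$ conditioned on $\Omega$.

**Algorithm (TSDE [1]).** Start with $t_1=1$ and $T_0=1$. For $k=1,2,\dots$:

1. Draw $\tilde\theta_k\sim\mu_{t_k}$.
2. Apply $u_t=G(\tilde\theta_k)x_t$ for $t_k\le t<t_{k+1}$, where
$$t_{k+1}=\min\{t>t_k:\ t>t_k+T_{k-1}\ \text{ or }\ \det V_t>2\det V_{t_k}\}.$$
3. Set $T_k=t_{k+1}-t_k$.

For $t$ in episode $k$, write $[t]=t_k$, $\phi_t=\tilde\theta_k$ and $G_t=G(\phi_t)$. Let $\mathcal F_t$ be the history up to $x_t$, before any draw at time $t$. The *planned length* $T_k'=T_{k-1}+1$ is known at time $t_k$. Let $K_t$ count the episodes started by time $t$. Then
$$T_{k-1}\le\min\{t_k,\sqrt{2t_k}\},\qquad V_t\preceq2V_{[t]},\qquad K_t\le(2+\sqrt{2t})\big(1+\log_2\det(V_tV_1^{-1})\big). \tag{4}$$
The first bound holds because $t_k=\sum_{j<k}T_j$ and lengths increase by at most one. It implies $[t]\ge t/2$. The second holds because $0\prec V\preceq V'$ implies $V'\preceq(\det V'/\det V)V$. The third holds because lengths increase by exactly one between determinant stops.

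## IV. Regret Analysis

Our main result is the following.

**Theorem 1.** Under Assumption 1, for every $\theta$ in the interior of $\Omega$, the regret of TSDE has a limit
$$c_\star(\theta)=\lim_{T\to\infty}\frac{\mathcal R(T,\theta)}{\sqrt T},$$
which depends only on $m$ and $M$. If $A=0$, then $c_\star=0$. If $A\neq0$, then $c_\star=4\kappa\,\mathbb E_\pi\operatorname{tr}\Lambda^{-1}$, where $\pi$ is the unique invariant law of the normalized diffusion of Section V, and
$$6\ \le\ \frac{c_\star(\theta)^2}{m^2\kappa}\ \le\ 6+\min\Big\{2,\ \frac{(m+1)\|M\|^2}{\|M\|_F^2}\Big\}. \tag{5}$$

**Corollary 1.** Let $\nu$ be any probability law on $\Omega$ with a bounded density, such as the prior $\mu_1$. Then
$$\lim_{T\to\infty}T^{-1/2}\int\mathcal R(T,\theta)\,\nu(d\theta)=\int c_\star\,d\nu .$$

**Remark 2.** Since $\lambda_{\min}(Q)\operatorname{tr}\Gamma\le J$, we have $\kappa\le n\|S\|^3/\lambda_{\min}(Q)$. The leading term thus has the optimal order $m\sqrt{nT}$, with no logarithm.

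The number 6 in (5) is sharp. Take $A=aI_n$ with $0<|a|<1$, $B=[I_m,0]^\top$, $Q=I$ and $R=I$. On the last $n-m$ coordinates, $M=a(1-a^2)^{-3/2}I$, and its other block does not depend on $n$. As $n\to\infty$, (5) gives $c_\star\sim m|a|(1-a^2)^{-3/2}\sqrt{6n}$.

To prove Theorem 1, we first bound the state and the gain error up to logarithms. We then decompose the regret and remove the logarithms. Section V computes the limit of each term.

Constants $C$ may change from line to line. They depend only on $Q,R,\Omega,\hat\theta_1,\Sigma_1$ and any subscripts, and never on $\theta\in\Omega$ or $t$. Events indexed by $t$ hold *with overwhelming probability* (w.o.p.) if they fail with probability at most $C_qt^{-q}$ for every $q$. Put
$$X_t=\max_{s\le t}\|x_s\|,\qquad \chi_t=\|\hat\theta_t-\theta\|_{V_t}^2,\qquad \mathcal K_t(r)=\{\phi\in\Omega:\|\phi-\theta\|_{V_t}\le r\}.$$

We use the self-normalized bound [19, Theorem 1]. For deterministic $V\succ0$, put $\bar V_t=V+\sum_{s<t}z_sz_s^\top$. For each coordinate $i$, with probability at least $1-e^{-\ell}$,
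$$\Big\|\sum_{s<t}z_sw_s(i)\Big\|^2_{\bar V_t^{-1}}\le\log\det(\bar V_tV^{-1})+2\ell\quad\text{for all }t.$$
If $V\preceq V_t$, then $\bar V_t\preceq2V_t$. A union bound over $i$ therefore shows that, with probability at least $1-e^{-\ell}$,
$$\chi_t\le C\big(1+\ell+\log\det(V_tV^{-1})\big)\quad\text{for all $t$ with }V_t\succeq V. \tag{6}$$

**Lemma 1.** For every $q\ge1$, $\mathbb EX_t^q\le C_qt^{C_q}$.

**Lemma 2.** W.o.p., $\phi_t\in\mathcal K_t(\log^2t)$ and
$$V_t\succeq t(\log t)^{-C}\,\bar G(\psi)\bar G(\psi)^\top\quad\text{for all }\psi\in\mathcal K_t(\log^2t). \tag{7}$$
Moreover, $\|x_t\|_{L^q}+t^{1/4}\|G_t-G\|_{L^q}\le C_q\log^Ct$ for $t\ge2$. If $A=0$, then $t^{1/4}$ can be replaced by $t^{1/2}$.

Both lemmas are proved in the appendix. With (3), they settle the case $A=0$ and give
$$\sup_{\theta\in\Omega}|\mathcal R(T,\theta)|\le C\sqrt T\log^CT,\qquad T\ge2. \tag{8}$$

From now on, $\theta$ is interior and $A\ne0$. Let $\omega=1+1/\kappa+1/\operatorname{dist}(\theta,\partial\Omega)$. We write $Y_t=O_*(t^b)$ if, for all $q\ge1$ and $\epsilon>0$,
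$$\|Y_t\|_{L^q}\le C_{q,\epsilon}\,\omega^{C_{q,\epsilon}}\,t^{b+\epsilon}.$$
This notation respects sums and products. It also implies $\max_{s\le t}s^{-b}\|Y_s\|=O_*(1)$.

We use coordinates that separate the state from the control error:
$$z_t=\Pi\begin{bmatrix}\Gamma^{-1/2}x_t\\ H^{1/2}(u_t-Gx_t)\end{bmatrix},\qquad \Pi=\begin{bmatrix}\Gamma^{1/2}&0\\ G\Gamma^{1/2}&H^{-1/2}\end{bmatrix}.$$
Define
$$\mathsf V_t=\Pi^{-1}V_t\Pi^{-\top}=\begin{bmatrix}D_t&F_t^\top\\F_t&U_t\end{bmatrix},\qquad \mathsf S_t=\Pi^{-1}V_t(\hat\theta_t-\theta)=\begin{bmatrix}W_t\\P_t\end{bmatrix},$$
$$\Lambda_t=U_t-F_tD_t^{-1}F_t^\top,\qquad \beta_t=\Lambda_t^{-1}(P_t-F_tD_t^{-1}W_t),\qquad \bar\beta_t=\frac1t\sum_{s<t}\beta_{[s]}. \tag{9}$$
The Schur complement $\Lambda_t$ is nondecreasing in $t$. By block inversion, under $\bar\mu_t$ the matrix $H^{-1/2}(B_\phi-B)^\top$ has mean $\beta_t$ and independent columns of covariance $\Lambda_t^{-1}$. Also,
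$$\chi_t=\|W_t\|_{D_t^{-1}}^2+\|\beta_t\|_{\Lambda_t}^2. \tag{10}$$

**Lemma 3.** We have $\chi_t=O_*(1)$, $\Lambda_t^{-1}=O_*(t^{-1/2})$, $\beta_t=O_*(t^{-1/4})$, and
$$D_t=tI+O_*(t^{3/4}),\qquad F_t=-t\bar\beta_tM+O_*(t^{1/2}),$$
$$U_t=\sum_{s<t}\big(\beta_{[s]}MM^\top\beta_{[s]}^\top+\kappa\Lambda_{[s]}^{-1}\big)+O_*(t^{1/4}). \tag{11}$$

The proof is in the appendix. The sum in (3) equals $\operatorname{tr}(U_{T+1}-U_1)$. Hence, for fixed $\theta$,
$$\mathcal R(T,\theta)=R_0+R_1+o(\sqrt T),\qquad R_0=\sum_{t\le T}\mathbb E\|\beta_{[t]}M\|_F^2,\qquad R_1=\kappa\sum_{t\le T}\mathbb E\operatorname{tr}\Lambda_{[t]}^{-1}. \tag{12}$$
The term $R_0$ is the cost of estimation error, and $R_1$ is the cost of sampling. The next lemma bounds them without logarithms.

**Lemma 4.** Let $\mathsf u_t=\operatorname{tr}U_t/\sqrt{\kappa t}$. For every $q\ge1$,
$$\|\mathsf u_t\|_{L^q}\le C_q(1+\omega^{C_q}t^{-1/8}).$$
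For fixed $\theta$, the normalized state
$$\mathsf X_t=(t^{-1/2}W_t,\ t^{1/4}\beta_t,\ t^{1/4}\bar\beta_t,\ t^{-1/2}\Lambda_t)$$
and the matrices $t^{1/4}\beta_{[t]}$, $t^{1/2}\Lambda_{[t]}^{-1}$ are bounded in every $L^q$, uniformly in $t$.

*Proof.* Lemma 3 and $D_t\succeq D_1$ give $D_t^{-1}=t^{-1}I+O_*(t^{-5/4})$. Thus
$$F_tD_t^{-1}F_t^\top=t\bar\beta_tMM^\top\bar\beta_t^\top+O_*(t^{1/4}).$$
By Cauchy–Schwarz, the main term is at most $\sum_{s<t}\beta_{[s]}MM^\top\beta_{[s]}^\top$. By (11) and monotonicity,
$$\Lambda_t\succeq\kappa(t-1)\Lambda_t^{-1}-O_*(t^{1/4}).$$
If $t\ge2$ and $\lambda_{\min}(\Lambda_t)<\frac12\sqrt{\kappa t}$, the error term must have norm at least $\frac12\sqrt{\kappa t}$. By Markov's inequality, the event
$$\mathcal G_t=\big\{\|D_s/s-I\|\le\tfrac12\ \text{ and }\ \Lambda_s\succeq\tfrac12\sqrt{\kappa s}\,I\ \text{ for all } s\in[t/2,t]\big\}$$
therefore satisfies $\mathbf 1_{\mathcal G_t^c}=O_*(t^{-1})$.

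Let $\Delta=\Pi\operatorname{diag}(t^{1/2}I_n,(\kappa t)^{1/4}I_m)$. On $\mathcal G_t$, for $s\in[t/2,t]$, the matrix $\Delta^{-1}V_s\Delta^{-\top}$ has determinant at least $4^{-d}$ and trace at most $2n+\mathsf u_t$. Its eigenvalues thus lie in $[e^{-j},e^j]$ for an integer $1\le j\le C\log(2+\mathsf u_t)$.

Apply (6) with $V=e^{-j}\Delta\Delta^\top$ and level $\ell+j$, and take a union bound over all $j\ge1$. For $\chi_t^*=\max_{t/2\le s\le t}\chi_s$, this gives
$$\mathbb P\big(\mathcal G_t,\ \chi_t^*>C(\ell+\log(2+\mathsf u_t))\big)\le e^{-\ell}.$$
Consequently,
$$\|\chi_t^*\|_{L^q}\le C_q\|\log(2+\mathsf u_t)\|_{L^q}+C_q\omega^{C_q}t^{-1/2}. \tag{13}$$

By (10), on $\mathcal G_s$ the $s$th summand of (11) has trace at most $3\sqrt{\kappa/s}\,(\chi_s^*+m)$. So, with $b=C_q\omega^{C_q}$,
$$\|\mathsf u_t\|_{L^q}\le \frac{C_q}{\sqrt t}\sum_{s<t}\frac{\|\log(2+\mathsf u_s)\|_{L^q}}{\sqrt s}+bt^{-1/8}.$$
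Choose $a$ with $C_q\log(2+x)\le a+x/8$ for all $x\ge0$. Since $\sum_{s<t}s^{-1/2}\le2\sqrt t$ and $\sum_{s<t}s^{-5/8}\le\frac83t^{3/8}$, induction gives $\|\mathsf u_t\|_{L^q}\le4a+3bt^{-1/8}$. The remaining claims follow from (10), (13), the bounds on $\mathcal G_t$, and $\Lambda_t\preceq U_t$. ∎

## V. Analysis of the Limiting Diffusion

Let $W$ and $W'$ be independent standard Brownian matrices of sizes $n\times n$ and $m\times n$. For $t>0$, write $Y=\beta-\bar\beta$ and $y=-YM$, and consider
$$d(\Lambda\beta)=y\Big(dW-\frac Wt\,dt\Big)+\sqrt\kappa\,\Lambda^{-1/2}dW',\qquad \dot{\bar\beta}=\frac Yt,\qquad \dot\Lambda=yy^\top+\kappa\Lambda^{-1}. \tag{14}$$
In the time variable $\tau=\log t$, the process
$$(t^{-1/2}W,\ t^{1/4}\beta,\ t^{1/4}\bar\beta,\ t^{-1/2}\Lambda)$$
is a time-homogeneous diffusion with smooth coefficients on $\mathsf E=\{\Lambda\succ0\}$. We call it the *normalized diffusion* and denote its semigroup by $\mathsf P_\tau$. A *tight entrance law* is a tight family $(\pi_\tau)_{\tau\in\mathbb R}$ of probability measures on $\mathsf E$ such that $\pi_\tau\mathsf P_s=\pi_{\tau+s}$ for $s\ge0$.

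**Lemma 5.** There is at most one tight entrance law. If it exists, it is constant in $\tau$.

*Proof.* We first establish a minorization. In normalized variables, the noise acts on $(W,\beta)$ through an invertible matrix, while
$$\frac{d\bar\beta}{d\tau}=\beta-\tfrac34\bar\beta,\qquad \frac{d\Lambda}{d\tau}=YMM^\top Y^\top+\kappa\Lambda^{-1}-\tfrac12\Lambda .$$
The bracket of the drift with a constant $\beta$-direction $b$ has $\bar\beta$-component $\pm b$. Modulo the $(W,\beta)$-directions, a further bracket with $b'$ gives the $\Lambda$-direction $bMM^\top b'^\top+b'MM^\top b^\top$. These matrices span the symmetric matrices, because $M\ne0$.

Thus the noise fields and their iterated brackets with the drift span every tangent space. Under this condition, Hörmander's theorem [21] gives a transition density that is jointly continuous in its two spatial arguments. Hence there are a neighborhood $O$ of $o=(0,0,0,\sqrt{2\kappa}I)$ and a nonempty open set $O'$ such that the time-one density is bounded below on $O\times O'$ by a positive constant.

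Now replace the noise by a control that steers $(W,\beta)$ to zero in unit time and holds it there. Then $\bar\beta\to0$ exponentially. Since $\langle\Lambda-\Lambda',\Lambda^{-1}-\Lambda'^{-1}\rangle\le0$ for positive definite matrices,
$$\frac d{d\tau}\|\Lambda-\sqrt{2\kappa}I\|_F\le\|YM\|_F^2-\tfrac12\|\Lambda-\sqrt{2\kappa}I\|_F .$$
The controlled path stays in $\mathsf E$ and converges to $o$, uniformly over initial points in a compact set $\mathsf C$. By the support theorem [22], every neighborhood of the endpoint of a controlled path has positive transition probability. Moreover, $\mathsf P_\tau(\cdot,O)$ is lower semicontinuous. So there are $\tau_0,\epsilon>0$, depending on $\mathsf C$, with
$$\mathsf P_{\tau_0}(x,\cdot)\ge\epsilon\,\mathrm{Leb}|_{O'}\qquad(x\in\mathsf C). \tag{15}$$

For two tight entrance laws, $a(\tau)=(\pi_\tau-\pi'_\tau)^+(\mathsf E)$ is nonincreasing. Suppose its limit $a_0$ at $-\infty$ is positive. Choose $\mathsf C$ whose complement has mass at most $a_0/4$ under all these measures. For sufficiently negative $\tau$, both parts of $\pi_\tau-\pi'_\tau$ give $\mathsf C$ mass at least $a_0/2$. Then (15) yields
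$$a(\tau+\tau_0)\le a(\tau)-\epsilon\,\mathrm{Leb}(O')\,a_0/2,$$
which is impossible as $\tau\to-\infty$. This proves uniqueness. A time shift of a tight entrance law is another one, so the law is constant. ∎

**Lemma 6.** The normalized diffusion has a unique invariant probability law $\pi$, and $\mathsf X_t$ converges in distribution to $\pi$. The same holds with $\beta_{[t]},\Lambda_{[t]}$ in place of $\beta_t,\Lambda_t$. Under $\pi$, all moments are finite and $\Lambda\succeq\sqrt{2\kappa}I$.

*Proof.* We have $\mathsf S_{t+1}-\mathsf S_t=\Pi^{-1}z_tw_t^\top$. So the columns of $\mathsf S$ are orthogonal martingales, each with predictable covariation $\mathsf V_t-\mathsf V_1$. Rescale time by $T$, the first $n$ coordinates by $T^{-1/2}$, and the last $m$ by $T^{-1/4}$.

By Lemmas 3 and 4, up to a locally uniformly vanishing error, the rescaled $\mathsf V$ is the integral of a process with $L^q$ norm $O(1+t^{-1/2})$. It is therefore tight on $[0,\infty)$ with continuous limit points.

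Square-integrable martingales with tight initial values are tight when their predictable quadratic variations have this property [20, Theorem VI.4.13]. The rescaled jumps of $\mathsf S$ vanish by Lemma 2, and all moments are bounded. Hence, in any joint limit, the columns of $\mathsf S$ are continuous orthogonal martingales with covariation $\mathsf V$.

In the limit, $D(t)=tI$ and $\Lambda(t)\succeq\frac12\sqrt{\kappa t}\,I$. Thus $\beta$ and $\Lambda^{-1}$ converge locally uniformly on $(0,\infty)$. The lag $s-[s]\le\sqrt{2s}$ vanishes after rescaling, and integrals over $(0,\epsilon)$ are $O(\sqrt\epsilon)$ in $L^1$. Therefore
$$t\bar\beta(t)=\int_0^t\beta\,ds,\qquad F=-t\bar\beta M,\qquad \dot U=\beta MM^\top\beta^\top+\kappa\Lambda^{-1}.$$
By Lévy's characterization, $dW$ and $dW'=\kappa^{-1/2}\Lambda^{1/2}(dP+\beta M\,dW)$ are increments of independent Brownian matrices. Differentiating $\Lambda=U-FF^\top/t$ and $\Lambda\beta=P-FW/t$ gives (14).

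The coefficients of (14) are locally Lipschitz, so the normalized limit is Markov with semigroup $\mathsf P$. By Lemma 4, its marginals form a tight entrance law with all moments. Lemma 5 identifies it with a single invariant law $\pi$, whatever the subsequence.

Finally, $\lambda=\lambda_{\min}(\Lambda(t))$ satisfies $\dot\lambda\ge\kappa/\lambda$ almost everywhere on $(0,\infty)$. Hence $\lambda^2\ge2\kappa t$. ∎

The next lemma shows that the posterior covariance describes the estimation error correctly in the limit, although $\theta$ is not random.

**Lemma 7.** Under $\pi$, the entries of $(W,\Lambda^{1/2}\beta)$ are independent $N(0,1)$ variables, independent of $(Y,\Lambda)$. The law of $(Y,\Lambda)$ is invariant, after normalization, for
$$d(tY)=t\,dZ,\qquad dZ=\Lambda^{-1}\big(y\,d\tilde W+\sqrt\kappa\Lambda^{-1/2}d\tilde W'\big),\qquad \dot\Lambda=yy^\top+\kappa\Lambda^{-1}, \tag{16}$$
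where $\tilde W,\tilde W'$ are independent Brownian matrices.

*Proof.* Start (14) at $t=1$ from any point. Put $\alpha=W/t$ and
$$\mathcal E_t=t^{-n^2/2}(\det\Lambda)^{-n/2}\exp\big(\tfrac t2\|\alpha\|_F^2+\tfrac12\|\beta\|_\Lambda^2\big).$$
Itô's formula gives
$$d\mathcal E/\mathcal E=\langle\alpha+y^\top\beta,dW\rangle+\sqrt\kappa\langle\Lambda^{-1/2}\beta,dW'\rangle .$$
A positive local martingale has almost surely bounded paths. Since $\Lambda$ increases, on bounded time intervals $\|\beta\|^2$, $\|\bar\beta\|^2$ and $\operatorname{tr}\dot\Lambda$ are therefore at most a random multiple of $\log(2+\operatorname{tr}\Lambda)$. So (14) does not explode.

Apply Girsanov's theorem with density $\mathcal E_t/\mathcal E_1$, localized to compact sets. Under the new measure $\mathbb Q$, the pair $(Y,\Lambda)$ solves the autonomous system (16), and
$$d\beta=dZ,\qquad d\alpha=(d\tilde W+y^\top\beta\,dt)/t .$$
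Given the initial $(Y,\Lambda)$ and the driving noise, the map from the initial to the current value of $(\alpha,\beta)$ is affine with unit Jacobian. Thus $\mathbb Q$ carries $d\alpha\,d\beta\otimes\eta_1$ to $d\alpha\,d\beta\otimes\eta_t$. Here $\eta_t$ is the evolution of $\eta_1$ under (16), killed at explosion.

Undoing the change of measure, (14) carries $\mathcal E_1^{-1}d\alpha\,d\beta\otimes\eta_1$ to $\mathcal E_t^{-1}d\alpha\,d\beta\otimes\eta_t$. Up to a fixed constant, $\mathcal E_t^{-1}$ is the density of $(\alpha,\beta)$ under which $(\sqrt t\alpha,\Lambda^{1/2}\beta)$ is standard Gaussian. Hence $\mathsf P_\tau$ preserves the class of measures $N(0,I)\otimes\eta$ in the coordinates $((W,\Lambda^{1/2}\beta),(Y,\Lambda))$.

Take a probability law $\nu_0$ in this class, and let $\nu_\infty$ be a vague limit point of $\tau^{-1}\int_0^\tau\nu_0\mathsf P_s\,ds$. It belongs to the same class. Lower semicontinuity gives $\nu_\infty\mathsf P_s\le\nu_\infty$, and conservation of mass turns this into equality.

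By (15), for a suitable $\tau_0$, both $\nu_0\mathsf P_{\tau_0}$ and $\pi$ dominate a nonzero measure $\sigma$. The measures $\sigma\mathsf P_s\le\pi$ are tight and have constant mass, so $\nu_\infty\ne0$. By uniqueness, $\nu_\infty$ is a multiple of $\pi$. Both claims follow. ∎

**Lemma 8.** The number $c_\star=4\kappa\,\mathbb E_\pi\operatorname{tr}\Lambda^{-1}$ satisfies (5).

*Proof.* Run (16) from its invariant law, and set
$$\Phi=\Lambda/\sqrt{\kappa t},\qquad \Psi=\sqrt{t/\kappa}\,\dot\Lambda,\qquad \delta=(m+1)\|M\|^2/\kappa .$$
Lemma 6 gives $\Phi\succeq\sqrt2I$. Hence $c_\star=4\sqrt\kappa\,\mathbb E\operatorname{tr}\Phi^{-1}\le m\sqrt{8\kappa}$.

The columns of $dZ$ are orthogonal with covariance $\Lambda^{-1}\dot\Lambda\Lambda^{-1}dt=-d(\Lambda^{-1})$. Therefore
$$d(t^2\dot\Lambda)=2\kappa t\Lambda^{-1}dt-t^2\big(dZ\,My^\top+yM^\top dZ^\top\big).$$
In the time variable $\tau$, this gives
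$$d\Phi=(\Psi-\tfrac12\Phi)\,d\tau,\qquad d\Psi=(2\Phi^{-1}-\tfrac32\Psi)\,d\tau+d\mathcal M,$$
where $\mathcal M$ is a martingale. Its quadratic variation, summed over entries, has rate
$$v=2\big[\operatorname{tr}\mathcal C\operatorname{tr}\mathcal N+\operatorname{tr}(\mathcal C\mathcal N)\big],\qquad \mathcal C=\Phi^{-1}\Psi\Phi^{-1},\qquad \mathcal N=\kappa^{-1}\sqrt{t/\kappa}\;yM^\top My^\top .$$
We have $\|\mathcal C\|_F\le\frac12\|\Psi\|_F$ and $0\preceq\mathcal N\preceq\kappa^{-1}\|M\|^2(\Psi-\Phi^{-1})$. Thus
$$v\le2(m+1)\|\mathcal C\|_F\|\mathcal N\|_F\le\delta\|\Psi\|_F\|\Psi-\Phi^{-1}\|_F. \tag{17}$$

All moments are finite, so by stationarity the drifts used below have mean zero. Those of $\operatorname{tr}\Phi$ and $\operatorname{tr}\Psi$ give $\mathbb E\operatorname{tr}\Phi^{-1}=\frac38\mathbb E\operatorname{tr}\Phi$. By Cauchy–Schwarz,
$$c_\star^2=6\kappa\,\mathbb E\operatorname{tr}\Phi\;\mathbb E\operatorname{tr}\Phi^{-1}\ge6\kappa m^2 .$$

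Write $\mathbb Ev=ma$. The drifts of $\log\det\Phi$, $\|\Phi\|_F^2$, $\langle\Phi,\Psi\rangle$ and $\|\Psi\|_F^2$ give, in turn,
$$\mathbb E\langle\Psi,\Phi^{-1}\rangle=\tfrac m2,\qquad \mathbb E\langle\Phi,\Psi\rangle=\tfrac12\mathbb E\|\Phi\|_F^2,$$
$$\mathbb E\|\Phi\|_F^2=\mathbb E\|\Psi\|_F^2+2m,\qquad \mathbb E\|\Psi\|_F^2=\tfrac m3(2+a).$$
Since $\|\Phi^{-1}\|_F^2\le m/2$, it follows that $\mathbb E\|\Psi-\Phi^{-1}\|_F^2\le\frac m3(a+\frac12)$. Now (17) implies
$$a\le\tfrac\delta3\sqrt{(a+2)(a+\tfrac12)}\le\tfrac\delta3(a+\tfrac54).$$
If $\delta\le2$, then $a\le5\delta/4$, and
$$c_\star^2=\tfrac94\kappa(\mathbb E\operatorname{tr}\Phi)^2\le\tfrac94\kappa m\,\mathbb E\|\Phi\|_F^2=\kappa m^2(6+\tfrac34a)\le\kappa m^2(6+\delta).\qquad∎$$

We can now assemble the main result.

*Proof of Theorem 1.* The case $A=0$ follows from Lemma 2 and (3). For $A\ne0$, Lemmas 4 and 6 give
$$\sqrt t\,\mathbb E\|\beta_{[t]}M\|_F^2\to\mathbb E_\pi\|\beta M\|_F^2,\qquad \kappa\sqrt t\,\mathbb E\operatorname{tr}\Lambda_{[t]}^{-1}\to\kappa\,\mathbb E_\pi\operatorname{tr}\Lambda^{-1}.$$
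By Lemma 7 the two limits are equal. Summing over $t$, each of $R_0$ and $R_1$ in (12) equals $(c_\star/2+o(1))\sqrt T$. The system (14) involves only $m$ and $M$, and Lemma 8 gives (5). ∎

*Proof of Corollary 1.* By convexity of $\Omega$ and $\kappa\ge\|A\|^2/C$, the set $\{\omega>a\}$ has volume at most $Ca^{-1/2}$. Choose $\epsilon>0$ so small that Lemmas 2 and 4 and (3) bound $|\mathcal R(T,\theta)|/\sqrt T$ by a constant on $\{\omega\le T^\epsilon\}$. Dominated convergence applies to this part of the integral. By (8), the rest contributes $O(T^{-\epsilon/2}\log^CT)$. ∎

**Remark 3.** Lemmas 3, 6 and 7 and (10) also show that $\|\hat\theta_t-\theta\|_{V_t}^2$ converges in distribution to a chi-square variable with $dn$ degrees of freedom. The Gaussian credible ellipsoids of TSDE are therefore asymptotically exact confidence sets at every interior system with $A\neq0$.

## VI. Conclusion

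We have found the leading term of the expected regret of TSDE at every interior point of a convex family of stabilizable systems, and the leading term of its Bayesian regret. Estimation error and sampling each account for half of it. The constant does not depend on the prior used by the algorithm, and it is asymptotic to $m\sqrt{6\kappa}$ in large effective dimension. Our argument gives no rate of convergence, and the constants in (8) are not explicit. At boundary points we obtain only (8). We do not know a closed form for $c_\star$ in a fixed dimension.

## References

[1] Y. Ouyang, M. Gagrani and R. Jain, "Learning-based control of unknown linear systems with Thompson sampling," arXiv:1709.04047, 2017.

[2] A. Becker, P. R. Kumar and C.-Z. Wei, "Adaptive control with the stochastic approximation algorithm: Geometry and convergence," *IEEE Trans. Automat. Control*, 1985.

[3] M. C. Campi and P. R. Kumar, "Adaptive linear quadratic Gaussian control: The cost-biased approach revisited," *SIAM J. Control Optim.*, 1998.

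[4] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," *COLT*, 2011.

[5] H. Mania, S. Tu and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[6] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[7] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680.

[8] M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar and Y. Ouyang, "A modified Thompson sampling-based learning algorithm for unknown linear systems," arXiv:2108.08502.

[9] Y. Kim, G. Kim, J. Park and I. Yang, "Approximate Thompson sampling for learning linear quadratic regulators with $O(\sqrt T)$ regret," arXiv:2405.19380.

[10] M. Abeille and A. Lazaric, "Improved regret bounds for Thompson sampling in linear quadratic control problems," *ICML*, 2018.

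[11] T. Kargin, S. Lale, K. Azizzadenesheli, A. Anandkumar and B. Hassibi, "Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control," *COLT*, 2022.

[12] M. K. S. Faradonbeh, A. Tewari and G. Michailidis, "On adaptive linear-quadratic regulators," arXiv:1806.10749.

[13] F. Wang and L. Janson, "Exact asymptotics for linear quadratic adaptive control," *J. Mach. Learn. Res.*, 2021.

[14] I. Gradina, "Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps," arXiv:2612.11287.

[15] X. Kuang and S. Wager, "Weak signal asymptotics for sequentially randomized experiments," arXiv:2101.09855.

[16] Yu. Brudnyi and M. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, 1973.

[17] A. Brudnyi, "On local behavior of analytic functions," *J. Funct. Anal.*, 1999.

[18] D. Novikov and S. Yakovenko, "Trajectories of polynomial vector fields and ascending chains of polynomial ideals," *Ann. Inst. Fourier*, 1999.

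[19] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NIPS*, 2011.

[20] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[21] K. Ichihara and H. Kunita, "A classification of the second order degenerate elliptic operators and its probabilistic characterization," *Z. Wahrsch. Verw. Gebiete*, 1974.

[22] D. W. Stroock and S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," *Proc. Sixth Berkeley Symp.*, 1972.

[23] A. Carbery, M. Christ and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, 1999.

## Appendix

Write $p=dn$, and let $|\mathcal K|$ denote volume. Since $\Omega$ is convex and contains $\theta$,
$$|\mathcal K_t(ar)|\le a^p|\mathcal K_t(r)|\qquad(a\ge1). \tag{18}$$

**Lemma 9.** If $r\ge1$ and $\chi_t\le r^2$, then $\mu_t(\mathcal K_t(4r))\ge1-Ce^{-r^2}$, and the density of $\mu_t$ is at most $Cr^{2p}/|\mathcal K_t(4r)|$.

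*Proof.* The weight $\exp(-\frac12\|\phi-\hat\theta_t\|_{V_t}^2)$ is at least $e^{-2r^2}$ on $\mathcal K_t(r)$. It is at most $e^{-(j-1)^2r^2/2}$ on $\mathcal K_t((j+1)r)\setminus\mathcal K_t(jr)$. Summing over $j\ge4$ and using (18) proves the first claim.

The mode $\phi^*$ satisfies $\|\phi^*-\hat\theta_t\|_{V_t}\le r$. The set $\phi^*+r^{-2}(\mathcal K_t(4r)-\phi^*)$ lies in $\Omega$, within $V_t$-distance $6/r$ of $\phi^*$. On it, the density is at least $e^{-24}$ times its maximum. Its volume is $r^{-2p}|\mathcal K_t(4r)|$, which proves the second claim. ∎

**Lemma 10.** For integers $j,k\ge1$ there are $C_{j,k}$ and $\gamma>0$ with the following property. Let $f$ be a polynomial of degree at most $k$ in the entries of $G(\psi_1),\dots,G(\psi_j)$. For every convex body $\mathcal K\subset\Omega^j$ and every $\epsilon>0$,
$$\big|\{\psi\in\mathcal K:|f(\psi)|<\epsilon\max_{\mathcal K}|f|\}\big|\le C_{j,k}\,\epsilon^\gamma|\mathcal K|.$$

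*Proof.* Normalize the coefficient vector of $f$ to have norm one. For each argument, list the entries of the parameter, of $S$, of $H^{-1}$, and of the inverse of the map $X\mapsto X-L^\top XL$. The entries of $G$ and $L$ are polynomials in this list. By (2) and the rule for differentiating an inverse, each directional derivative of the list is a polynomial in the list and the direction.

Let $h:[0,1]\to\mathbb R$ be the restriction of $f$ to a segment in $\Omega^j$. Then $h^{(i)}$ is a fixed polynomial $\mathcal P_i$ in the list, the direction and the coefficients of $f$. By Hilbert's basis theorem, $\mathcal P_l=\sum_{i<l}\mathcal Q_i\mathcal P_i$ for some $l\ge1$ and polynomials $\mathcal Q_i$. All their arguments are bounded. So, uniformly over $f$ and the segment,
$$|h^{(l)}|\le C\max_{i<l}|h^{(i)}|.$$

By Gronwall's inequality, $a(s)=\max_{i<l}|h^{(i)}(s)|$ stays between $a(0)/C$ and $Ca(0)$. Each $h^{(i)}$ with $i<l$ is then $Ca(0)$-Lipschitz. Hence $[0,1]$ splits into boundedly many intervals, on each of which $|h^{(i)}|\ge|h(0)|/C$ for some $i<l$.

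Van der Corput's sublevel estimate [23] states that if $i\ge1$ and $|h^{(i)}|\ge\lambda$ on an interval, then $\{|h|\le e\}$ has length at most $C_i(e/\lambda)^{1/i}$ there. It follows that $\{|h|<\epsilon|h(0)|\}$ has length at most $C\epsilon^{1/l}$.

Apply this to the segments from a maximizer of $|f|$ to the boundary of $\mathcal K$. Integration in polar coordinates costs a factor of at most $jp$. ∎

### Proof of Lemma 1

We use a window length $N$, fixed in Steps 1 and 3. Let $\gamma$ be the smallest exponent in Lemma 10 for $j\le N$ and $k=2N$. Choose $\eta>0$ with $N\eta\le1/8$ and $(pN^2+2)\eta\le\gamma/4$. It suffices to show, for every integer $q\ge1$, that
$$\mathbb P(X_t>X)\le2X^{-\eta q/2}\quad\text{whenever }X\ge\max\{t^{2/\eta},C_q\}.$$

Put $r=\log X$ and $\mathcal K_s=\mathcal K_s(4r)$. Let $\tau$ be the minimum of $t$ and the first time $s$ with $\|x_s\|>X$. We use two terms:

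- A time $s$ is *regular* if $\|w_s\|\le r$, $\chi_s\le r^2$, and any sample drawn at $s$ lies in $\mathcal K_s$.
- A time $s$ is *informative* if $\det V_{s+1}/\det V_s=1+\|z_s\|^2_{V_s^{-1}}>X^\eta$.

If $\|w_s\|\le r$ for all $s\le t+N$, then $\|z_s\|\le CX$ for $s\le\tau+N$. In that case $\det(V_{\tau+N+1}V_1^{-1})\le X^{3d}$. By (6) and Lemma 9, outside an event of probability $Cte^{-r^2/C}\le X^{-\eta q/2}$, all times $s\le\tau+N$ are regular and at most $3d/\eta$ of them are informative.

*Step 1: episodes with a well-predicted trajectory.* Let $\sigma$ start an episode, and put $x=x_\sigma$. For $\psi_0,\dots,\psi_{N-1}\in\Omega$, define
$$y_0=x,\qquad \zeta_j=\bar G(\psi_j)y_j,\qquad y_{j+1}=\theta^\top\zeta_j,\qquad f(\psi_0,\dots,\psi_{N-1})=\sum_{j<N}\|\zeta_j\|^2_{V_\sigma^{-1}}.$$
Call $\sigma$ *resolved* if $f(\phi,\dots,\phi)\le X^{1/2}$ for all $\phi\in\mathcal K_\sigma$. We claim that, in this case, the trajectory with $\psi_j\equiv\phi\in\mathcal K_\sigma$ satisfies
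$$\|y_j\|_S\le\|x\|_S+CX^{1/3}\qquad(j\le N). \tag{19}$$

This is immediate if $\|x\|\le X^{1/3}$. Otherwise, as $X\to\infty$,
$$\|(\phi-\theta)^\top\zeta_j\|\le4rX^{1/4}=o(\|x\|),$$
both for $\psi_j\equiv\phi$ and for $\psi_j\equiv\theta$. So under either gain $G(\phi)$ or $G$, the noiseless $N$-step trajectories of the systems $\theta$ and $\phi$ differ by $o(\|x\|)$.

Let $J_N(\psi,\psi')$ be the noiseless $N$-step cost from $x$ of system $\psi$ under gain $G(\psi')$. Applying (1) to both systems gives
$$J_N(\theta,\phi)+\|y_N\|_S^2\le J_N(\phi,\phi)+e\le\|x\|^2_{S(\phi)}+e\le J_N(\phi,\theta)+2e\le\|x\|_S^2+3e .$$
Here $e=(C\rho^{2N}+o(1))\|x\|^2$, with $C$ independent of $N$. By (1), the left side is at least $\|x\|_Q^2+\|y_j\|_S^2$ for $1\le j\le N$. Taking $3C\rho^{2N}<\lambda_{\min}(Q)$ proves (19).

*Step 2: few starts are unresolved.* Let $E_\sigma$ be the event that $\sigma$ is an unresolved start and that all times in $[\sigma,\sigma+N)$ are regular and noninformative. On $E_\sigma$, we have $V_{\sigma+N}\preceq X^{N\eta}V_\sigma$. With $\psi_j=\phi_{\sigma+j}$, we also have $\|z_{\sigma+j}-\zeta_j\|\le Cr$. Hence
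$$f(\phi_\sigma,\dots,\phi_{\sigma+N-1})\le2dX^{N\eta}+Cr^2<X^{1/4}.$$

Fix one of the at most $2^N$ patterns of resampling times in the window, with $i\le N$ draws. As a function of these draws, $f$ is of the form in Lemma 10, with $\mathcal F_\sigma$-measurable coefficients. Its maximum on $\mathcal K_\sigma^i$ exceeds $X^{1/2}$. So the draws must fall in an $\mathcal F_\sigma$-measurable set of volume at most $CX^{-\gamma/4}|\mathcal K_\sigma|^i$.

At each draw time $s$, the conditions $\chi_s\le r^2$ and $V_s\preceq X^{N\eta}V_\sigma$ are known before the draw. Under them, Lemma 9 and (18) bound the sampling density by $X^{pN\eta}/|\mathcal K_\sigma|$. Successive conditioning yields
$$\mathbb P(E_\sigma\mid\mathcal F_\sigma)\le C2^NX^{pN^2\eta-\gamma/4}\le X^{-\eta}.$$

If $qN$ of the events $E_\sigma$ with $\sigma\le t$ occur, then $q$ of them have disjoint windows. This has probability at most $(tX^{-\eta})^q\le X^{-\eta q/2}$. Outside the two excluded events, every other unresolved start before $\tau$ is within $N$ steps of an informative time. So there are at most $C_q$ unresolved starts before $\tau$.

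*Step 3: growth of the state.* We have
$$x_{s+1}=L(\phi_s)x_s+(\theta-\phi_s)^\top z_s+w_s .$$
At a noninformative time $s<\tau$, (4) bounds the last two terms by $6rX^{\eta/2}+r\le X^{1/3}$. Over $j$ consecutive noninformative times in one episode, therefore,
$$\|x_{s+j}\|_S\le C\rho^j\|x_s\|_S+CX^{1/3}. \tag{20}$$
We also require of $N$ that $C\rho^N\le1$ here.

A completed episode with a resolved start and no informative time increases $\|x\|_S$ by at most $CX^{1/3}$. This follows from (19) if its length is at most $N$, and from (20) otherwise.

There are at most $C_q$ other episodes before $\tau$, including the last one. Each multiplies $\|x\|_S+X^{1/3}$ by at most a constant, by (20) and the bound on the number of informative times. Thus $\|x_\tau\|\le C_qtX^{1/3}<X$, which means $X_t\le X$. ∎

### Proof of Lemma 2

Take $t$ large, $r=\log^2t$ and $\mathcal K_s=\mathcal K_s(r)$. By Lemma 1, $X_t\le e^r$ w.o.p. By (4), (6) and Lemma 9, the following then hold w.o.p.:
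$$\|V_t\|\le e^{Cr},\qquad K_t\le Cr\sqrt t,\qquad \chi_s\le(r/8)^2\ \text{ and }\ \phi_s\in\mathcal K_{[s]}(r/2)\subset\mathcal K_s\quad(s\le t). \tag{21}$$

*Excitation.* Fix a unit vector $v$, and let $f(\phi)=\|\bar G(\phi)^\top v\|^2$. Call episode $k$ *good* if
$$f(\tilde\theta_k)\ge r^{-C_1}\max_{\mathcal K_{t_k}}f\qquad\text{or}\qquad\chi_{t_k}>(r/8)^2 .$$
By Lemmas 9 and 10, for large $C_1$ each episode is good with conditional probability at least $1/2$.

The planned lengths satisfy
$$t-1\le\sum_{t_k<t}T_k'\le t-1+K_t,\qquad \sum_{t_k<t}(T_k')^2\le Ct^{3/2}.$$
By the Azuma–Hoeffding inequality with predictable weights, the planned lengths of the good episodes total at least $t/3$, except with probability $e^{-\sqrt t/C}$. On (21), at least $t/3-2K_t\ge t/4$ times $s<t$ are then noninitial times of good episodes.

Whether $s$ is such a time is determined before $w_{s-1}$ is drawn, because $V_s$ does not involve $w_{s-1}$. Given that history, $v^\top z_s$ is Gaussian with variance $f(\phi_s)$. So $(v^\top z_s)^2\ge f(\phi_s)/4$ with conditional probability at least $1/2$. A second use of Azuma–Hoeffding gives at least $t/10$ successes. Since the sets $\mathcal K_s$ decrease,
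$$v^\top V_tv\ge\frac{t}{40r^{C_1}}\max_{\psi\in\mathcal K_t}\|\bar G(\psi)^\top v\|^2$$
on (21), except with probability $2e^{-\sqrt t/C}$.

Take a union bound over a net of the sphere of size $e^{Cr}$, so fine that each side changes by at most $\lambda_{\min}(V_1)$. Since $v^\top V_tv\ge\lambda_{\min}(V_1)$, the inequality extends to all $v$ with a loss of a factor 3. This proves (7).

*Gain error.* By (7), for $\phi,\psi\in\mathcal K_t$,
$$\|(\phi-\theta)^\top\bar G(\psi)\|_F\le e_t:=t^{-1/2}\log^Ct. \tag{22}$$
Let $J(\psi,\psi')$ be the average cost of gain $G(\psi')$ on system $\psi$. It is Lipschitz in the closed-loop matrix near the compact set $\{L(\phi):\phi\in\Omega\}$. Using (22) with $\psi=\phi$ and then with $\psi=\theta$,
$$J(\theta,\phi)\le J(\phi,\phi)+Ce_t\le J(\phi,\theta)+Ce_t\le J(\theta,\theta)+2Ce_t .$$
A stationary state covariance dominates $I$, so (1) gives
$$J(\theta,\phi)-J(\theta,\theta)\ge\lambda_{\min}(R)\|G(\phi)-G\|_F^2 .$$
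Hence $\|G_t-G\|^2\le Ce_t$ w.o.p. If $A=0$, then $G=0$, and (22) with $\psi=\theta$ gives $\|G_t\|\le C\|A_{\phi_t}\|\le Ce_t$.

*State.* Since $L^\top SL\preceq S-Q$, w.o.p. all matrices $A+BG_s$ with $t/2\le s\le t$ contract $\|\cdot\|_S$ by a fixed factor. Together with $X_t\le e^r$ and $\max_{s\le t}\|w_s\|\le r$, this gives $\|x_t\|\le Cr$ w.o.p. Lemma 1 and Cauchy–Schwarz control the exceptional events in every $L^q$. ∎

### Proof of Lemma 3

Lemma 1, (4) and (6) give $\chi_t=O_*(1)$ and $K_t=O_*(t^{1/2})$. They also show that the number of determinant stops up to $t$ is $O_*(1)$. By (2) and Taylor's theorem,
$$G(\phi)-G=-H^{-1}(B_\phi-B)^\top SL+O\big(\|(\phi-\theta)^\top\bar G\|+\|\phi-\theta\|^2\big). \tag{23}$$

*Step 1: $V_t^{-1}=O_*(t^{-1/2})$.* Since $V_t^{-1}\preceq\Sigma_1$, we may assume that (7) holds and that $t\ge C\omega^C$ for a large $C$. Suppose $\lambda=\lambda_{\min}(V_t)\le\sqrt t$, with unit eigenvector $v=(v_x,v_u)$. For all $\psi\in\mathcal K_t(\log^2t)$,
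$$\|\bar G(\psi)^\top v\|\le e:=\sqrt{\lambda/t}\,\log^Ct\le t^{-1/4}\log^Ct .$$
Taking $\psi=\theta$ shows that $\|v_u\|\ge1/C$.

Choose a unit vector $a$ with $\|a^\top SL\|=\|SL\|\ge1/(C\omega)$. Let $\psi=\theta+hva^\top$, where $h=\min\{\lambda^{-1/2},\epsilon_0/\omega\}$ and $\epsilon_0$ is a small constant. Then $\psi\in\mathcal K_t(1)$, and (23) gives
$$2e\ge\|v_u^\top(G(\psi)-G)\|\ge\frac h{C\omega}-C(he+h^2)\ge\frac h{2C\omega}.$$
For $t$ this large, the inequality excludes $h=\epsilon_0/\omega$. Hence $h=\lambda^{-1/2}$, and $\lambda\ge\sqrt t/(C\omega\log^Ct)$.

It follows that $\Lambda_t^{-1}=O_*(t^{-1/2})$, and that $\hat\theta_t-\theta$, $\phi_t-\theta$ and $\beta_t$ are $O_*(t^{-1/4})$. Since $\mathbf 1_{\Omega^c}(\phi)\le\omega^4\|\phi-\theta\|_F^4$, the first two moments of $\mu_t$ and $\bar\mu_t$ differ by $O_*(t^{-1})$.

*Step 2: linearization.* Put $\tilde\beta_s=H^{-1/2}(B_{\phi_s}-B)^\top$ and $\xi_s=\Gamma^{-1/2}x_s$. By (22) and (23),
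$$H^{1/2}(u_s-Gx_s)=-\tilde\beta_sM\xi_s+O_*(s^{-1/2}).$$
Up to the errors in the lemma, each entry of $D_t$, $F_t$ and $U_t$ is therefore a finite signed sum of terms $\sum_{s<t}a_s(\xi_s\xi_s^\top)_{ij}$. Here $a_s$ is a monomial of degree $0$, $1$ or $2$, respectively, in the entries of $\tilde\beta_sM$. It is constant on episodes, and $a_s=O_*(s^{-b})$ with $b=0$, $\frac14$ or $\frac12$. We now average twice, with error $O_*(t^{3/4-b})$ each time.

*Step 3: averaging over the state.* Let $\Xi_s=x_sx_s^\top-\Gamma$. By Lemma 2,
$$\Xi_s-L\Xi_sL^\top=\Xi_s-\Xi_{s+1}+\mathsf m_s+O_*(s^{-1/4}),$$
where $\mathsf m_s=O_*(1)$ has mean zero given everything preceding $w_s$. Multiply by $a_s$ and sum over $s<t$. There are three contributions:

- The differences telescope within episodes, leaving $O_*(1)K_t^{1-b}=O_*(t^{(1-b)/2})$.
- The martingale is $O_*(t^{1/2-b})$ by Burkholder's inequality.
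- The remainders total $O_*(t^{3/4-b})$.

Since $b\le\frac12$, all three are $O_*(t^{3/4-b})$. The map $X\mapsto X-LXL^\top$ has a bounded inverse, so we may replace $\xi_s\xi_s^\top$ by $I$.

*Step 4: averaging over the samples.* Let $\bar a_s$ be the mean of the monomial under $\mu_{[s]}$. The sum
$$\sum_{t_k<t}T_k'(a_{t_k}-\bar a_{t_k})$$
is a martingale with at most $K_t$ nonzero increments. By (4), the largest increment is $O_*(t^{1/2-b})$. Burkholder's inequality bounds the sum by $O_*(t^{3/4-b})$.

This sum differs from $\sum_{s<t}(a_s-\bar a_s)$ only in the last episode and in episodes ended by the determinant rule. These contribute $O_*(t^{1/2-b})$. So we may replace $a_s$ by $\bar a_s$ and, by Step 1, compute that mean under $\bar\mu_{[s]}$.

Under $\bar\mu_{[s]}$, the matrix $\tilde\beta M$ has mean $\beta_{[s]}M$, and $\tilde\beta MM^\top\tilde\beta^\top$ has mean $\beta_{[s]}MM^\top\beta_{[s]}^\top+\kappa\Lambda_{[s]}^{-1}$. This gives the three formulas of the lemma. ∎
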